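# A sharp error floor for derivative-informed neural operators in MAP-based experimental design for a lognormal reaction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian optimal experimental design with criteria evaluated at the maximum a posteriori (MAP) point of a derivative-informed neural operator (DINO), as proposed by Go and Chen. We study the exact minimizer of the population training loss, without output reduction, for their convection-diffusion-reaction model in dimension $d=2,3$ with a Matérn covariance of exponent $\alpha$. With probability bounded away from zero, the MAP point and at least one of the three optimality criteria have an error of at least $cr^{1-2\alpha/d}$. This holds for every linear encoder of rank $r$ whose mean squared Jacobian projection error is at most $cr^{1-2\alpha/d}$, which for large $r$ includes the derivative-informed and Karhunen–Loève bases. For data with a unique nondegenerate MAP point, we identify the leading error as a shift of the prior mean, and we show that the Karhunen–Loève basis attains the bound for the criteria. For this basis, with $d=3$ and $\alpha=2$, the criteria converge at the rate $r^{-1/3}$, although the surrogate converges in its training norm at a rate of almost $r^{-5/6}$. Training on projected samples improves the rate of the criteria to almost $r^{-5/3}$ for such data.

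## 1. Introduction

Optimal experimental design (OED) selects measurements that are informative about the uncertain parameters of a model. When the model is a partial differential equation (PDE) and the parameter is a random field, the posterior is often replaced by a Laplace approximation [2, 3]. The optimality criteria then depend on the MAP point and on the Jacobian of the parameter-to-observable (PtO) map at that point. Both must be computed for many data samples and designs.

Go and Chen [1] make this affordable with a DINO surrogate [4]. The parameter is encoded by $r$ linear functionals, and a network is fitted to values and Jacobians at prior samples. Their Theorems 1–3 bound the errors of the MAP point, the eigenvalues, and the criteria in terms of surrogate and projection errors.

These bounds leave the attainable accuracy open, for three reasons: (1) they require accuracy at MAP points, while training controls a mean square over the prior; (2) MAP points lie in the Cameron–Martin space, which has prior measure zero; and (3) the encoder can be adapted to the problem, so slow convergence for one basis says little about the method.

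**Contributions.** We determine the best rate in $r$ that exact training gives for the convection-diffusion-reaction (CDR) model of [1]. Write $\theta=2\alpha/d-1$.

Our main result, Theorem 2, is a lower bound $cr^{-\theta}$ for the MAP error and for the largest error among the three criteria, on a set of data of probability at least $c$. It holds for each design and noise covariance, and for every encoder whose mean squared Jacobian projection error is at most $cr^{-\theta}$. The same lower bound holds for the Laplace approximation of every $C^1$ network whose loss is sufficiently close to the minimum.

For data with a unique nondegenerate MAP point, Theorem 1 explains the error. To leading order, the surrogate evaluates the exact criteria with the prior mean raised by half of the discarded pointwise variance. For such data, Theorem 3 shows that the Karhunen–Loève (KL) basis attains the rate $r^{-\theta}$ for the criteria. It also shows that projecting the training samples before solving the PDE gives a faster rate, and arbitrarily high algebraic order with an adapted basis. Theorem 4 shows that, for weak reaction and uncorrelated noise, the errors of the A- and D-criteria do not cancel in sample averages.

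**Related work.** Zahm et al. [6] identify the conditional expectation as the best surrogate for a given encoder. Luo et al. [5] analyze the approximation error of DINO in the Gaussian Sobolev norm $H^1_\mu$. Accuracy under the prior suffices for the exact expected information gain (EIG), whose error is at most linear in the root mean square error of the PtO map [7, 8]. We show that this fails for MAP-based criteria, even with Jacobian errors included. Park et al. [9] bound recovery errors through pointwise surrogate errors and show that matching values does not control derivatives. The error studied here remains when derivatives are fitted optimally too.

The Taylor expansion in the discarded variables comes from the analysis of weak truncation errors; see Charrier [10] and Guth and Kaarnioja [11]. Those works give upper bounds for a prescribed series expansion. The correction by half the variance is familiar from Wick-type lognormal models [12]. Projected forward models appear in [13], and their quadratic accuracy is the usual Galerkin effect. To our knowledge, the lower bound over encoders and its consequences for the design criteria are new. The main step is Lemma 4, which adapts Ehrling's compactness argument to show that an encoder that resolves the Jacobian cannot cancel the bias.

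Section 2 states the problem. Section 3 estimates the PtO map, and Section 4 computes the bias of the surrogate. Section 5 contains the error analysis, Section 6 gives the rates for the test problems of [1], and Section 7 concludes.

## 2. Problem statement

### 2.1. Bayesian inverse problem

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and put $X=C(\overline\Omega)$ and $\mathcal M=L^2(\Omega)$. For $m\in X$, the state $u=u(m)$ solves
$$
-\nu\Delta u+v\cdot\nabla u+a\,e^m u^3=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}
$$

**Assumption 1.** The following conditions hold throughout.

- **A1.** We have $\nu>0$ and $0<a\le1$. The velocity $v$ is bounded and divergence free. The source $f$ is bounded and has a positive essential infimum.
- **A2.** The prior is $\mu=\mathcal N(0,S^2)$ with $S=\mathcal A^{-\alpha/2}$ and $\alpha>d/2$. Here $\mathcal A=-\gamma\Delta+\kappa I$ has Neumann boundary conditions and $\gamma,\kappa>0$.
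- **A3.** The design consists of distinct points $x_1,\dots,x_k$ from a finite candidate set in $\Omega$. The data are $y=F(m)+\epsilon$, where $F_i(m)=u(m)(x_i)$ and the noise $\epsilon\sim\mathcal N(0,\Gamma)$, with $\Gamma\succ0$, is independent of $m$.

The CDR example in [1] has $a=1$ and $\alpha=2$.

We give $\mathbb R^k$ the inner product $y\cdot y'=y^T\Gamma^{-1}y'$ and the associated norm $|\cdot|$. Adjoints and Hilbert–Schmidt norms $\|\cdot\|_F$ refer to this inner product. The symbol $\|\cdot\|$ denotes the norm of $\mathcal M$ or an operator norm. Constants $c,C>0$ may depend on the problem but never on the encoder.

We use some standard facts about the prior [14, 15]. The eigenvalues of $S^2$ satisfy $\sigma_j^2\asymp j^{-2\alpha/d}$, and the eigenfunctions are uniformly bounded products of cosines. For $0<s<\min\{1,\alpha-d/2\}$, the map $S:\mathcal M\to C^s(\overline\Omega)$ is bounded and $\|m\|_{C^s}$ has all exponential moments. In particular, $S:\mathcal M\to X$ is compact. Since the cosines span a dense subspace of $X$, the prior has full support in $X$.

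### 2.2. Optimality criteria

In the whitened variable $\eta$, with $m=S\eta$, the PtO map is $g_*=F\circ S$. For a $C^1$ map $g:\mathcal M\to\mathbb R^k$, let $\eta_g$ be a global minimizer of
$$
L_g(\eta)=\tfrac12|y-g(\eta)|^2+\tfrac12\|\eta\|^2 .
$$
Write $V_g=L_g(\eta_g)$, $\rho_g=y-g(\eta_g)$, $J_g=\nabla g(\eta_g)$, $H_g=J_g^*J_g$, and $K_g=J_gJ_g^*$. Stationarity and comparison with $\eta=0$ give
$$
\eta_g=J_g^*\rho_g,\qquad \|\eta_g\|\le|y-g(0)|. \tag{2}
$$
The Gauss–Newton Laplace approximation has mean $\eta_g$ and precision $I+H_g$. The simplified A-criterion, the D-criterion, and the EIG criterion of [1] are the averages over $y$ of
$$
\Psi_A(g)=\operatorname{tr}K_g(I+K_g)^{-1},\qquad \Psi_D(g)=\log\det(I+K_g),\qquad \Psi_E(g)=\Psi_D(g)-\Psi_A(g)+\|\eta_g\|^2 .
$$
Let $\Psi=(\Psi_A,\Psi_D,\Psi_E)$, and abbreviate the subscript $g_*$ to $*$. The error of the criteria at $y$ is
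$$
\operatorname{err}(g)=\|\Psi(g)-\Psi(g_*)\|_{\ell^\infty}.
$$

We call $y$ *regular* if $L_*$ has a unique global minimizer and its Hessian there is coercive. This condition plays the role of Assumption A1 in [1]. The datum $y=F(0)$ is always regular, because $L_*$ then vanishes only at $0$, where its Hessian is at least $I$.

### 2.3. The exactly trained DINO

Write a prior sample as $m=SW$, where $W$ is white noise. A linear encoder of rank $r\ge1$ reveals $PW$ for an orthogonal projector $P$ of rank $r$ on $\mathcal M$. We identify the encoder with $P$ and set $Q=I-P$. Examples are the KL basis, the derivative-informed subspace (DIS), and point values on a grid.

The discarded field $Z=m-SPW$ is a centered Gaussian field independent of $PW$. We denote its pointwise variance by $\tau_P(x)=\mathbb EZ(x)^2$. For every bounded linear map $\Lambda$ from $X$ into a Hilbert space,
$$
\mathbb E\|\Lambda Z\|^2=\|\Lambda SQ\|_F^2 . \tag{3}
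$$
By Jensen's inequality, the exponential moments of $\|Z\|_{C^s}$ are bounded by those of $\|m\|_{C^s}$.

For a surrogate $g=g\circ P$ without output reduction, the population DINO loss is
$$
\ell_P(g)=\mathbb E|F(m)-g(PW)|^2+\lambda\,\mathbb E\|DF(m)SP-\nabla g(PW)\|_F^2,\qquad\lambda\ge0 .
$$
Define
$$
\hat g_P(\eta)=\mathbb EF(SP\eta+Z),\qquad g_P^\circ(\eta)=F(SP\eta).
$$
Given $PW$, the two targets in the loss have conditional expectations $\hat g_P(PW)$ and $\nabla\hat g_P(PW)$. Lemma 2 below justifies the differentiation. Hence
$$
\ell_P(g)-\ell_P(\hat g_P)=\mathbb E|(g-\hat g_P)(PW)|^2+\lambda\,\mathbb E\|\nabla(g-\hat g_P)(PW)\|_F^2 . \tag{4}
$$
Thus $\hat g_P$ minimizes the loss for every $\lambda$, and we call it the *exactly trained DINO*. If the PDE is instead solved at the projected samples $SPW$, the minimizer is $g_P^\circ$.

The mean squared Jacobian projection error is
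$$
\varepsilon_P^2=\mathbb E\|DF(m)SQ\|_F^2 .
$$
The DIS, computed with exact expectations, minimizes the corresponding quantity for the whole candidate set. A sequence of encoders is *admissible* if $r^\theta\varepsilon_P^2\to0$ along it. Theorem 3 shows that the KL and DIS sequences are admissible. We often omit the subscript $P$.

## 3. Estimates for the PtO map

A general encoder may leave much of the variance near the boundary, where the sensors are insensitive. We therefore need estimates weighted by the sensitivity.

### 3.1. Green's functions

For bounded $z\ge0$, let $\mathcal E_z=-\nu\Delta+v\cdot\nabla+z$ with Dirichlet conditions. Its adjoint $\mathcal E_z^*$ has $-v$ in place of $v$. Both operators satisfy the maximum principle [16]. Their inverses map $H^{-1}$ to $H_0^1$, and $L^2$ to $H^2$, with norms at most $C(1+\|z\|_\infty)$. The second bound uses the convexity of $\Omega$ [17]. The embedding $H^2\subset X$ is compact.

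Define the Green's function $p_{z,i}\in L^2$ by $\int p_{z,i}\varphi=(\mathcal E_z^{-1}\varphi)(x_i)$, and set $G_i=p_{0,i}$. Then
$$
0\le p_{z,i}\le G_i,\qquad p_{z',i}-p_{z,i}=(\mathcal E_z^*)^{-1}\big((z-z')p_{z',i}\big). \tag{5}
$$
Away from $x_i$, the function $p_{z,i}$ is an $H^2$ solution of $\mathcal E_z^*p=0$ that vanishes on $\partial\Omega$. By the weak Harnack inequality, it has a positive lower bound on compact subsets of $\Omega$.

Put $U=\mathcal E_0^{-1}f$, which is positive in $\Omega$, and $\omega(x)=\prod_{l=1}^d x^{(l)}(1-x^{(l)})$, where $x^{(l)}$ is the $l$-th coordinate.

**Lemma 1.** *We have $U^3\le C\omega$, $(\mathcal E_0^*)^{-1}G_i\le C\omega$, $p_{z,i}\ge c_z\omega$, and $G_i\le C_zp_{z,i}$.*

*Proof.* Fix $\beta$ large compared with $1+\|v\|_\infty/\nu$. Applying $\mathcal E_0$ to $1-e^{-\beta x^{(l)}}$, or to its reflection, gives a function with a positive lower bound. By comparison, $U\le Cx^{(l)}(1-x^{(l)})$ for each $l$. Since $d\le3$, this gives $U^3\le C\omega$.

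Let $h_\pm(\xi)=\xi(1-\xi)e^{\pm\beta\xi(1-\xi)}$ and $\omega_\pm=\prod_lh_\pm(x^{(l)})$, so that $\omega_\pm\asymp\omega$. Then
$$
\frac{\mathcal E_z^*\omega_\pm}{\omega_\pm}=z+\sum_{l=1}^d\frac{-\nu h_\pm''(x^{(l)})-v_lh_\pm'(x^{(l)})}{h_\pm(x^{(l)})}.
$$
At both endpoints, $|h_\pm'|=1$ and $h_\pm''=\pm2\beta-2$. With the plus sign, each summand is therefore bounded above and tends to $-\infty$ at the endpoints. With the minus sign, each is bounded below and tends to $+\infty$. On a thin boundary strip that contains no sensor, we obtain $\mathcal E_z^*\omega_+\le0$ and $\mathcal E_0^*\omega_-\ge\omega_-$.

Comparison on this strip gives $p_{z,i}\ge c_z\omega_+$ and $G_i\le C\omega_-$. The function $(\mathcal E_0^*)^{-1}G_i$ is bounded, so a further comparison bounds it by $C\omega_-$ on the strip. Off the strip, the second and third claims follow from boundedness and interior positivity. Finally, (5) gives $G_i-p_{z,i}\le C\|z\|_\infty\omega\le C_zp_{z,i}$. ∎

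### 3.2. Weighted derivative bounds

By monotonicity, (1) has a unique solution. By the implicit function theorem, $u:X\to H^2\cap H_0^1$ is smooth. The function $U$ is a supersolution and a small positive multiple of $U$ is a subsolution, so $\tilde u=u/U$ satisfies $c_m\le\tilde u\le1$. Set
$$
\varpi_i=U^3G_i,\qquad\varpi=\sum_{i=1}^k\varpi_i,
$$
and let $\|\cdot\|_{q,\varpi}$ be the norm of $L^q(\varpi\,dx)$.

**Lemma 2.** *Let $j\ge1$, and let $q_1,\dots,q_j\in[1,\infty]$ satisfy $\sum_l1/q_l\le1$. For $m,h_1,\dots,h_j\in X$,*
$$
|D^jF(m)[h_1,\dots,h_j]|\le C_j\,a\,e^{C_j\|m\|_\infty}\prod_l\|h_l\|_{q_l,\varpi}. \tag{6}
$$
*The map $m\mapsto F_i(m)+a\int\varpi_ie^m$ satisfies the same bound with $a^2$ in place of $a$. The constants do not depend on $a$.*

*Proof.* Consider the positive operator $Th=U^{-1}\mathcal E_0^{-1}(U^3h)$ on bounded functions. Since $U^3\le Cf$, we have $T1\le C$. For $h\ge0$, Lemma 1 gives
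$$
\int\varpi\,Th=\sum_i\int(\mathcal E_0^*)^{-1}(U^2G_i)\,U^3h\le C\int\omega U^3h\le C\int\varpi h .
$$
By Jensen's inequality, $\|Th\|_{q,\varpi}\le C\|h\|_{q,\varpi}$ for all $q\in[1,\infty]$.

Let $z=3ae^mu^2$. Differentiating (1) $j$ times gives $\mathcal E_zD^ju=-ae^mU^3N_j$. Here $N_j$ is a finite sum of products of the $h_l$, of $\tilde u$, and of derivatives of $\tilde u$ of order less than $j$. Each direction $h_l$ occurs exactly once in each product. The maximum principle gives $|D^j\tilde u|\le ae^{\|m\|_\infty}T|N_j|$. By induction and Hölder's inequality, $\|D^j\tilde u\|_{q,\varpi}$ is bounded by the right side of (6), where $1/q=\sum_l1/q_l$.

Equation (1) also gives
$$
1-\tilde u=aT(e^m\tilde u^3),\qquad F_i(m)=U(x_i)-a\int\varpi_ie^m\tilde u^3 . \tag{7}
$$
Both claims follow from (7), the product rule, and Hölder's inequality. ∎

The first two derivatives are explicit. With $u'=Du(m)[h]=-\mathcal E_z^{-1}(ae^mu^3h)$,
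$$
DF_i(m)[h]=-\int w_i(m)h,\qquad w_i(m)=ae^mu^3p_{z,i},
$$
$$
D^2F_i(m)[h,h]=-a\int p_{z,i}\,e^m\big(u^3h^2+6u^2hu'+6u(u')^2\big).
$$
Lemma 1 and the Cauchy–Schwarz inequality now give
$$
w_i(0)\ge c\varpi_i,\qquad \big|D^2F(m)[h,h]-DF(m)[h^2]\big|\le C_m\big(\|h\|_{2,\varpi}\|u'\|_\infty+\|u'\|_\infty^2\big). \tag{8}
$$

## 4. The bias of the exactly trained DINO

### 4.1. The discarded variance

The errors below are measured by the weighted discarded variance
$$
t_P=\int\varpi\,\tau_P=\mathbb E\|Z\|_{2,\varpi}^2 .
$$

**Lemma 3.** *Every encoder of rank $r$ satisfies $t_P\ge cr^{-\theta}$.*

*Proof.* Fix a closed cube $\Omega'\subset\Omega$, on which $\varpi\ge c$. Let $E$ be the span of $2r$ disjointly supported translates in $\Omega'$ of a smooth bump, rescaled to a width of order $r^{-1/d}$. For $h\in E$ and each integer $N\ge1$, we have $\|\mathcal A^Nh\|\le C_Nr^{2N/d}\|h\|$. Spectral interpolation gives $\|S^{-1}h\|\le Cr^{\alpha/d}\|h\|$.

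The space $S^{-1}E\cap\ker P$ has dimension at least $r$. Choose orthonormal vectors $e_1,\dots,e_r$ in it. By (3),
$$
t_P=\|\varpi^{1/2}SQ\|_F^2\ge c\sum_{j=1}^r\|Se_j\|^2\ge cr^{1-2\alpha/d}. \qquad∎
$$

### 4.2. Compact terms are negligible

The components of $DF(m)[h^2]$ have a fixed sign, but the remainder in (8) could cancel them. The next lemma excludes this for admissible encoders, even when there is only one sensor.

**Lemma 4.** *Let $B$ be a compact operator from $L^2(\Omega)$ into a Banach space. Along every admissible sequence, $\mathbb E\|B(U^3Z)\|^2=o(t_P)$. Moreover, $\mathbb E\|Z\|_\infty^q\to0$ for every $q\in[1,\infty)$.*

*Proof.* On $L^2(\Omega)$, define
$$
\mathfrak q(\varphi)=\mathbb E\Big(\int w_1(m)U^{-3}\varphi\Big)^2 .
$$
The function $w_1(m)U^{-3}=ae^m\tilde u^3p_{z,1}$ lies between $0$ and $e^{\|m\|_\infty}G_1$. Hence $\mathfrak q$ is a continuous nonnegative quadratic form.

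We first show that $\mathfrak q$ is definite. If $\mathfrak q(\varphi)=0$, then $\int e^m\tilde u^3p_{z,1}\varphi=0$ for $\mu$-almost every $m$. This integral is continuous in $m$, by (5) and the bound on $D\tilde u$. Since $\mu$ has full support, it vanishes for all $m\in X$.

Replace $m$ by $m-n$, multiply by $e^n$, and let the constant $n$ tend to infinity. By (7), $\tilde u\to1$ uniformly, and by (5), $p_{z,1}\to G_1$ in $L^2$. Thus $\int e^mG_1\varphi=0$ for every $m\in X$. The functions $e^m$ span $X$ and $G_1>0$, so $\varphi=0$.

Next, for every $\delta>0$ there is a constant $C_\delta$ with
$$
\|B\varphi\|^2\le\delta\|\varphi\|^2+C_\delta\,\mathfrak q(\varphi). \tag{9}
$$
Otherwise there are unit vectors with $\|B\varphi_n\|^2>\delta+n\mathfrak q(\varphi_n)$. A weak limit point $\varphi$ satisfies $\|B\varphi\|^2\ge\delta$ by compactness and $\mathfrak q(\varphi)=0$ by weak lower semicontinuity. This contradicts definiteness.

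Apply (9) to $\varphi=U^3Z$. Lemma 1 gives $U^6\le C\varpi$, and (3) gives $\mathbb E\mathfrak q(U^3Z)\le C\varepsilon_P^2$. Therefore
$$
\mathbb E\|B(U^3Z)\|^2\le C\delta\,t_P+CC_\delta\,\varepsilon_P^2 .
$$
Lemma 3 and admissibility give $\varepsilon_P^2=o(t_P)$, which proves the first claim.

For $\psi\in C_c(\Omega)$, take $B\varphi=\int\psi U^{-3}\varphi$. Since $t_P$ is bounded, $\mathbb E(\int\psi Z)^2\to0$. The laws of $Z$ are tight in $X$, because their Hölder moments are bounded. Their only possible limit is thus the point mass at zero. Uniform integrability gives the second claim. ∎

In particular, along an admissible sequence,
$$
\|SQ\|_{\mathcal M\to X}^2=\|\tau_P\|_\infty\to0,\qquad t_P\to0. \tag{10}
$$

### 4.3. A shift of the prior mean

Define
$$
\bar g(\eta)=\mathbb EF(S\eta+Z),\qquad g^\tau(\eta)=F(S\eta+\tau_P/2).
$$
Then $\hat g=\bar g\circ P$, and $g^\tau$ is the exact whitened PtO map for the prior $\mathcal N(\tau_P/2,S^2)$.

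**Proposition 1.** *Fix a ball of $\mathcal M$ and an integer $j\ge0$. Along every admissible sequence, the following statements hold on this ball. The constants in $O(\cdot)$ and the constant $c$ do not depend on the sequence.*

1. *$\|\bar g-g_*\|_{C^j}=O(t_P)$ and $\|\bar g-g^\tau\|_{C^j}=o(t_P)$.*
2. *$\sup\|\nabla g_*Q\|=o(t_P^{1/2})$ and $\sup\|\nabla^2g_*[\cdot,Q\,\cdot]\|=O(t_P^{1/2})$.*
3. *The vector $b=\hat g(0)-F(0)$ eventually satisfies $|b|\ge ct_P$.*

*Proof.* Since $Z$ is Gaussian, $\mathbb E\|Z\|_{2,\varpi}^4\le3t^2$. Expand $D^jF(m+Z)$ to first order in $Z$. The linear term has mean zero. By (6), the mean of the remainder is at most
$$
C\,\mathbb E\big[e^{C\|Z\|_\infty}\|Z\|_{2,\varpi}^2\big]\le Ct
$$
on bounded subsets of $X$. This proves the first estimate. Together with (6), it also shows that each derivative of
$$
R(m)=t^{-1}\Big(\mathbb EF(m+Z)-F(m)-\tfrac12DF(m)[\tau]\Big)
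$$
is bounded on bounded subsets of $X$, uniformly in $P$.

Now fix $m$ and expand $F(m+Z)$ to second order. By (6) and Lemma 4, the mean of the remainder is at most
$$
C\,\mathbb E\big[e^{C\|Z\|_\infty}\|Z\|_\infty\|Z\|_{2,\varpi}^2\big]=o(t).
$$
The operator $B\varphi=-\mathcal E_z^{-1}(ae^m\tilde u^3\varphi)$ is compact from $L^2$ to $X$, and $Du(m)[Z]=B(U^3Z)$. Hence (8) and Lemma 4 give $\mathbb ED^2F(m)[Z,Z]=DF(m)[\tau]+o(t)$. Thus $R\to0$ pointwise.

By equicontinuity, this convergence is uniform on compact subsets of $X$. Since $S$ is compact, $R\circ S\to0$ uniformly on every ball. The finite difference inequality $\|\nabla\phi\|\le2\sup\|\phi\|/\delta+\delta\sup\|\nabla^2\phi\|$, with suprema over a ball enlarged by $\delta$, extends this to each derivative in turn. By (6),
$$
\big\|g^\tau-g_*-\tfrac12DF(S\,\cdot)[\tau]\big\|_{C^j}\le C\|\tau\|_\infty\|\tau\|_{1,\varpi}=o(t).
$$
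This completes the proof of statement 1.

For fixed $m$, (3) and Lemma 4, applied to an operator of finite rank, give $\|DF(m)SQ\|_F^2=o(t)$. For a unit vector $e$, (3) and (6) give
$$
|D^2F(m)[h,SQe]|^2\le\mathbb E|D^2F(m)[h,Z]|^2\le Ct\|h\|_\infty^2
$$
on bounded sets. This is the second estimate in statement 2. It also makes the functions $m\mapsto t^{-1/2}\|DF(m)SQ\|$ equicontinuous, so the first estimate is uniform on balls.

Finally, $R(0)\to0$ and (8) give
$$
-\sum_ib_i=\tfrac12\int\sum_iw_i(0)\,\tau+o(t)\ge ct+o(t). \qquad∎
$$

## 5. Error analysis

### 5.1. The leading error of the optimality criteria

Part (a) of the next lemma is a version of the estimates in [1]. Part (b) shows that the projection affects the criteria only at second order.

**Lemma 5.** *Let $y_0$ be regular, and let $\mathcal B\subset\mathcal M$ be the centered ball of radius $|y_0-F(0)|+1$. All $y$ near $y_0$ are regular. The following statements hold uniformly for such $y$ and for maps in a sufficiently small $C^2(\mathcal B)$-neighborhood of $g_*$.*

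*(a) For two such maps $g$ and $g'$, the MAP points are unique, and*
$$
\|\eta_g-\eta_{g'}\|+\|\Psi(g)-\Psi(g')\|_{\ell^\infty}\le C\|g-g'\|_{C^1(\mathcal B)} .
$$

*(b) Suppose that $g$ and $g\circ P$ are such maps. Put $\chi_0=\|J_gQ\|$ and $\chi_1=\sup_{\mathcal B}(\|\nabla g\,Q\|+\|\nabla^2g[\cdot,Q\,\cdot]\|)$. If $\chi_0$ is sufficiently small, then*
$$
\|Q\eta_g\|\le C\chi_0,\qquad \|\eta_{g\circ P}-P\eta_g\|+\|\Psi(g\circ P)-\Psi(g)\|_{\ell^\infty}\le C\chi_0\chi_1 .
$$

*Proof.* Since $S$ is compact, $g_*$ is weakly sequentially continuous. At $y_0$, every minimizing sequence of $L_*$ therefore converges weakly to $\eta_*$. Its norms also converge, so it converges strongly. Hence $L_*$ exceeds its minimum by a positive margin outside any ball around $\eta_*$.

Choose a ball $\mathcal B'\subset\mathcal B$ around $\eta_*$ on which $L_*$ is strongly convex. Strong convexity on $\mathcal B'$, and the margin outside the concentric ball of half the radius, persist on $\mathcal B$ under small changes of $y$ and $g$. Points outside $\mathcal B$ have a larger objective than $0$. Thus $L_g$ has a unique global minimizer, which lies in the smaller ball, and
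$$
\|\eta-\eta_g\|\le C\|\nabla L_g(\eta)\|\qquad\text{for }\eta\in\mathcal B'. \tag{11}
$$
Taking $\eta=\eta_{g'}$ proves (a), because $\Psi$ is a Lipschitz function of $K_g$ and $\|\eta_g\|^2$.

For (b), equation (2) gives $\|Q\eta_g\|\le C\chi_0$, so $P\eta_g\in\mathcal B'$. The misfit $\Phi=\frac12|y-g|^2$ satisfies $\|\nabla^2\Phi\,Q\|\le C\chi_1$ on $\mathcal B$. Since $\eta_g=-\nabla\Phi(\eta_g)$,
$$
\nabla L_{g\circ P}(P\eta_g)=P\big(\nabla\Phi(P\eta_g)-\nabla\Phi(\eta_g)\big)=O(\chi_0\chi_1).
$$
By (11), $\eta_{g\circ P}=\eta_g-Q\eta_g+O(\chi_0\chi_1)$, and hence $\nabla g(\eta_{g\circ P})=J_g+O(\chi_0\chi_1)$. It follows that
$$
K_{g\circ P}=K_g-J_gQJ_g^*+O(\chi_0\chi_1),\qquad \|\eta_{g\circ P}\|^2=\|\eta_g\|^2-\|Q\eta_g\|^2+O(\chi_0\chi_1).
$$
Both subtracted terms are $O(\chi_0^2)$, and $\chi_0\le\chi_1$. ∎

**Theorem 1.** *Under Assumption 1, along every admissible sequence and uniformly on compact sets of regular data,*
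$$
\Psi(\hat g_P)=\Psi(g^\tau)+o(t_P),\qquad\operatorname{err}(\hat g_P)=O(t_P),\qquad\operatorname{err}(g_P^\circ)=o(t_P).
$$

*Proof.* By (6), (10), and Proposition 1, the maps $\bar g$, $\hat g$, $g^\tau$, and $g^\circ$ converge to $g_*$ in $C^2$ on balls. For both $g=g_*$ and $g=\bar g$, Proposition 1 gives $\chi_0=o(t^{1/2})$ and $\chi_1=O(t^{1/2})$. Lemma 5(b) then yields the last claim, as well as
$$
\Psi(\hat g)=\Psi(\bar g)+o(t),\qquad\|Q\eta_{\bar g}\|^2=o(t). \tag{12}
$$
The first two claims follow from (12), Lemma 5(a), and Proposition 1. ∎

### 5.2. A lower bound for the MAP point and the optimality criteria

The next result needs no hypothesis on the convexity of the MAP problem or on the noise level.

**Theorem 2.** *Under Assumption 1, there are constants $c,C>0$ and a closed ball $\mathcal Y$ of regular data, centered at $F(0)$, with the following property. Let $P$ be any encoder of rank $r$ with $\varepsilon_P^2\le cr^{-\theta}$. Then $t_P\ge cr^{-\theta}$, and there is a set $\mathcal Y_P\subset\mathcal Y$ of probability at least $c$ on which the following bounds hold.*

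*(i) The exactly trained DINO satisfies*
$$
\|\eta_{\hat g_P}-\eta_*\|\ge ct_P,\qquad\operatorname{err}(\hat g_P)\ge ct_P .
$$

*(ii) Let $g=g\circ P$ be any $C^1$ surrogate such that*
$$
\sup_{\|\eta\|\le1}|g-\hat g_P|\le cr^{-\theta}\qquad\text{or}\qquad\ell_P(g)\le\ell_P(\hat g_P)+(r+1)^{-Cr}.
$$
*For every choice of its global MAP point,*
$$
\|\eta_g-\eta_*\|+\|H_g-H_*\|\ge ct_P .
$$
*If $k=1$, then also $\operatorname{err}(g)\ge ct_P$.*

At a fixed encoder, part (ii) eventually applies to every sequence of networks whose population loss tends to the minimum. No pointwise convergence or uniform smoothness is required.

*Proof.* **Step 1: the exact problem.** Put $\zeta=y-F(0)$, $J_0=\nabla g_*(0)$, and $K_0=J_0J_0^*$. The Green's functions of distinct sensors are linearly independent, so the $w_i(0)$ are too. Hence $J_0^*$ is injective, and so is $M=(I+J_0^*J_0)^{-1}J_0^*$. For small $\zeta$, Lemma 5 and the implicit function theorem applied to (2) give
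$$
\eta_*=M\zeta+O(|\zeta|^2),\qquad\rho_*=(I+K_0)^{-1}\zeta+O(|\zeta|^2),\qquad K_*\succeq cI. \tag{13}
$$

**Step 2: two expansions.** Consider an admissible sequence. All constants in $O(\cdot)$ below are independent of it. By Lemma 5 and Proposition 1, the difference $e=\eta_{\bar g}-\eta_*$ is $O(t)$, and
$$
J_{\bar g}-J_*=O(t),\qquad\rho_{\bar g}=O(|\zeta|+t),\qquad\rho_{\bar g}-\rho_*=-b-J_0e+O(t|\zeta|+t^2).
$$
Subtracting the two stationarity equations (2), and using $J_*=J_0+O(|\zeta|)$, gives $e=-Mb+O(t|\zeta|+t^2)$. Since $\|\eta_g\|^2=\Psi_E-\Psi_D+\Psi_A$, equations (12) and (13) imply
$$
\|\eta_{\hat g}\|^2-\|\eta_*\|^2=-2\,\zeta\cdot M^*Mb+O(t|\zeta|^2)+o(t). \tag{14}
$$
For the minimum values, stationarity of $\eta_{\bar g}$ and (12) give
$$
V_{\hat g}\le L_{\bar g}(P\eta_{\bar g})\le V_{\bar g}+C\|Q\eta_{\bar g}\|^2\le L_{\bar g}(\eta_*)+o(t).
$$
Moreover, $L_{\bar g}(\eta_*)=V_*-\rho_*\cdot(\bar g-g_*)(\eta_*)+O(t^2)$ and $(\bar g-g_*)(\eta_*)=b+O(t|\zeta|)$. Therefore
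$$
V_{\hat g}\le V_*-\zeta\cdot(I+K_0)^{-1}b+O(t|\zeta|^2)+o(t). \tag{15}
$$

**Step 3: the set of data.** Let $\mathcal Y=\{|\zeta|\le\delta\}$. Let $\mathcal Y_P$ be the part of the shell $\delta/2\le|\zeta|\le\delta$ on which
$$
|\zeta\cdot M^*Mb|\ge c_1|\zeta||b|,\qquad\zeta\cdot(I+K_0)^{-1}b\ge c_1|\zeta||b| .
$$
Both matrices are invertible. For a small $c_1$, independent of $b$ and $\delta$, these conditions hold on at least a third of the shell.

By Proposition 1, eventually $|b|\ge ct$. Fix $\delta\le1/4$ so small that the $O(t|\zeta|^2)$ terms in (14) and (15) are at most half of the leading terms on $\mathcal Y_P$. The data have a positive continuous density, so $\mathcal Y_P$ has probability at least $c$. Eventually along the sequence, we have on $\mathcal Y_P$
$$
\big|\|\eta_{\hat g}\|^2-\|\eta_*\|^2\big|\ge c_2t,\qquad V_{\hat g}\le V_*-c_2t,\qquad\|\eta_{\hat g}\|\le\tfrac12,\qquad t\le t_0. \tag{16}
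$$
Here $c_2$ does not depend on the sequence, and $t_0\le1/2$ is a small constant chosen in Step 4.

It follows that (16) holds for every encoder for which $r^\theta\varepsilon_P^2$ is sufficiently small. Otherwise, counterexamples would form an admissible sequence. Since $\|\eta_*\|\le1/4$, the first inequality in (16) proves both claims in (i).

**Step 4: nearby surrogates.** The Hessian of $L_{\hat g}$ is bounded on the unit ball, uniformly in $P$. For small $t_0$, we therefore have $L_{\hat g}\le V_*-\frac34c_2t$ on the ball of radius $t$ around $\eta_{\hat g}$ in the range of $P$. Suppose that this ball contains a point at which $|g-\hat g|\le c_3r^{-\theta}$, where $c_3$ is small. Evaluating $L_g$ there and using Lemma 3 gives
$$
V_g\le V_*-\tfrac12c_2t. \tag{17}
$$
The first hypothesis in (ii) provides such a point directly. For the second, note that the ball contains a cube of side $2t/\sqrt r$. Its standard Gaussian measure is thus at least $e^{-1/2}(2\pi)^{-r/2}(2t/\sqrt r)^r$. If there were no such point, (4) and Lemma 3 would make the excess loss larger than $(r+1)^{-Cr}$, for a sufficiently large $C$.

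**Step 5: the Laplace approximation determines the minimum value.** Suppose that $\|H_g-H_*\|$ is smaller than a suitable constant. By (13), $H_g$ then has exactly $k$ nonzero eigenvalues, all in a fixed interval $[c,C]$. In particular, $J_g$ is onto, and (2) gives
$$
V_g=\tfrac12\big\langle\eta_g,(I+H_g^\dagger)\eta_g\big\rangle, \tag{18}
$$
where $\dagger$ denotes the pseudoinverse. The same formula holds for $V_*$. By the resolvent formula, the pseudoinverse is Lipschitz on self-adjoint operators with spectrum in $\{0\}\cup[c,C]$. Hence
$$
|V_g-V_*|\le C\big(\|\eta_g-\eta_*\|+\|H_g-H_*\|\big)
$$
whenever the right side is sufficiently small. Together with (17) and $t\le t_0$, this proves the first bound in (ii).

For $k=1$, formula (18) reads $V_g=(\Psi_E-\Psi_D+\Psi_A)/(2\Psi_A)$ whenever $\Psi_A>0$. Since $\Psi_A(g_*)\ge c$, the same argument gives $\operatorname{err}(g)\ge ct$. ∎

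### 5.3. Sharpness and training on projected samples

**Theorem 3.** *Let Assumption 1 hold, let $0<s<\min\{\alpha,2\}-d/2$, and let $\mathcal K$ be a compact set of regular data.*

*(i) The KL encoder of rank $r$ satisfies*
$$
t_P\asymp r^{-\theta},\qquad\varepsilon_P^2+\ell_P(\hat g_P)\le Cr^{-2(\alpha+s)/d}.
$$
*The bound on $\varepsilon_P^2$ also holds for the DIS. Both sequences are admissible.*

*(ii) For the KL encoder, large $r$, and $y\in\mathcal K$,*
$$
\operatorname{err}(\hat g_P)\le Cr^{-\theta},\qquad\|\eta_{\hat g_P}-\eta_*\|\le C\big(r^{-\theta}+r^{-(\alpha+s)/d}\big),\qquad\operatorname{err}(g_P^\circ)\le Cr^{-2(\alpha+s)/d}.
$$

*(iii) For every integer $N\ge1$, there is an admissible sequence with ranks $r\to\infty$ such that $\operatorname{err}(g_P^\circ)+\|\eta_{g_P^\circ}-\eta_*\|\le C_Nr^{-N}$ on $\mathcal K$.*

*Proof.* For the KL encoder, $\|\tau\|_\infty\le C\sum_{j>r}\sigma_j^2\le Cr^{-\theta}$. With Lemma 3, this gives $t\asymp r^{-\theta}$. Since $s<1$, the domain of $\mathcal A^{s/2}$ is $H^s$, and
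$$
\|QS\varphi\|\le Cr^{-(\alpha+s)/d}\|\varphi\|_{H^s}. \tag{19}
$$

Choose $s'$ with $s<s'<\min\{\alpha,2\}-d/2$. By interpolation, $\mathcal E_z^{-1}$ maps $(H^s)'$ into $H^{2-s}\subset X$. Therefore $\|p_{z,i}\|_{H^s}\le C(1+\|z\|_\infty)$. By (1) and (5), the functions $u$, $Du[h]$, and $Dp_{z,i}[h]$ are bounded in $H^2\subset C^{s'}$ by $Ce^{C\|m\|_\infty}$, with an additional factor $\|h\|_\infty$ for the derivatives. Multiplication by a $C^{s'}$ function is bounded on $H^s$. Thus
$$
\|w_i(m)\|_{H^s}\le Ce^{C\|m\|_{C^{s'}}},\qquad\|Dw_i(m)[h]\|_{H^s}\le Ce^{C\|m\|_{C^{s'}}}\|h\|_{C^{s'}}. \tag{20}
$$

The rows of $DF(m)SQ$ are $-QSw_i(m)$, so (19) and (20) bound $\varepsilon_P^2$. Next, apply the Gaussian Poincaré inequality in the variables $QW$. It bounds the value term of $\ell_P(\hat g)$ by $\varepsilon_P^2$ and the Jacobian term by
$$
C\sum_i\mathbb E\|QS\,Dw_i(m)[m']\|^2,
$$
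where $m'$ is an independent prior sample. Again (19) and (20) apply. The estimate for the Jacobian projection error holds for the whole candidate set, and the DIS minimizes that error. This proves (i).

The first bound in (ii) follows from Theorem 1. For $g=g_*$, estimates (19) and (20) give $\chi_0\le\chi_1\le Cr^{-(\alpha+s)/d}$. For $g=\bar g$, these bounds increase by at most $Ct$. Lemma 5 now gives the other two bounds in (ii).

For (iii), the map $y\mapsto J_*(y)$ is smooth near $\mathcal K$ by the implicit function theorem. Approximate it by Taylor polynomials of degree $kN-1$ on cells with diameter of order $r^{-1/k}$. With a suitable constant in the diameter, their coefficients span a subspace of $\mathcal M$ of dimension at most $r/2$. This subspace approximates every row of $J_*(y)$ within $C_Nr^{-N}$. Add the first $\lfloor r/2\rfloor$ KL modes and enlarge the space to dimension $r$. The resulting sequence is admissible by (i), and $\chi_0\le C_Nr^{-N}$ for $g=g_*$. Lemma 5(b) completes the proof. ∎

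**Remark 1.** Theorem 2 concerns the limit of training, and the very small loss tolerance in its part (ii) is necessary. Let $\psi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For the KL encoder, put
$$
g(\eta)=g^\circ(\eta)+\psi(\|P\eta\|)\,(\hat g-g^\circ)(\eta).
$$
By (2), this surrogate has the same MAP points and criteria as $g^\circ$ for $y\in\mathcal Y$, so $\operatorname{err}(g)=o(r^{-\theta})$ there. It differs from $\hat g$ only where $\|P\eta\|\le2$, so its excess loss is at most $(C/r)^{r/2}$. The order $r\log r$ in the exponent of the tolerance is therefore optimal. Moreover, $g$ and $\hat g$ agree on any polynomial number of prior samples with probability tending to one.

### 5.4. Errors in sample averages

The algorithm of [1] optimizes averages over finitely many data samples. We show that the error need not cancel in these averages.

**Theorem 4.** *Let Assumption 1 hold with diagonal $\Gamma$, and let $R>0$. There are $a_0,c>0$ such that the following holds for each $a\le a_0$. All data with $|y-F(0)|\le R$ are regular. Along every admissible sequence, eventually and uniformly for these data,*
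$$
\Psi_A(\hat g_P)-\Psi_A(g_*)\ge ca^2t_P,\qquad\Psi_D(\hat g_P)-\Psi_D(g_*)\ge ca^2t_P .
$$

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $a$, and $o(\cdot)$ refers to the sequence at fixed $a$. On the ball of radius $R+1$, Lemma 2 shows that the derivatives of $g_*$ and $g^\tau$ are $O(a)$ and that $\|g^\tau-g_*\|_{C^2}=O(at)$. Both objectives have Hessian $I+O(a)$ on this ball, which contains their minimizers by (2). For small $a$, the data are therefore regular, $\eta_*=O(a)$, and $\eta_{g^\tau}-\eta_*=O(at)$.

By duality, $S:L^1\to\mathcal M$ is bounded. The second part of Lemma 2 and (10) then give, for the $i$-th rows,
$$
J_{*,i}=-aS\varpi_i+O(a^2),\qquad J_{g^\tau,i}-J_{*,i}=-\tfrac a2S(\varpi_i\tau)+O(a^2t)+o(t).
$$
Consequently,
$$
\operatorname{tr}(K_{g^\tau}-K_*)=a^2\sum_i\Gamma_{ii}^{-1}\int(S^2\varpi_i)\,\varpi_i\tau+O(a^3t)+o(t).
$$
The operator $S^2$ is a positive multiple of $\int_0^\infty\xi^{\alpha-1}e^{-\xi\mathcal A}\,d\xi$, and the Neumann heat kernel is strictly positive. Hence $S^2\varpi_i\ge c$ on $\overline\Omega$, and the sum is at least $ct$.

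Finally, both matrices are $O(a^2)$ and their difference is $O(a^2t)$. The changes in $\Psi_A$ and $\Psi_D$ from $g_*$ to $g^\tau$ therefore equal the trace above up to $O(a^4t)$. Choose $a_0$ small and apply Theorem 1. ∎

Since $0\le F_i\le U(x_i)$, we can choose $R$ independently of $a$ so that a given number of data samples all lie in this ball with any prescribed probability below one. On that event, the sample averages of both criteria are eventually overestimated by at least $ca^2r^{-\theta}$.

## 6. Rates for the test problems

The table gives the rates for $\alpha=2$, the value used in [1], with the KL encoder. The last three rows refer to errors averaged over $y\in\mathcal Y$, and $\delta>0$ is arbitrary. The lower bounds also hold for every other encoder covered by Theorem 2.

| Quantity | $d=2$ | $d=3$ |
|---|---|---|
| $H^1_\mu$ error of $\hat g_P$ | $O(r^{-3/2+\delta})$ | $O(r^{-5/6+\delta})$ |
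| MAP error of $\hat g_P$ | $\asymp r^{-1}$ | $\asymp r^{-1/3}$ |
| Error of the criteria for $\hat g_P$ | $\asymp r^{-1}$ | $\asymp r^{-1/3}$ |
| Error of the criteria for $g_P^\circ$ | $O(r^{-3+\delta})$ | $O(r^{-5/3+\delta})$ |

The squared $H^1_\mu$ error equals $\ell_P(\hat g_P)+\varepsilon_P^2$ with $\lambda=1$. By the first and third rows, a bound on the criteria by a power of this error, with a constant independent of $r$, cannot have an exponent above $2/3$ for $d=2$ or above $2/5$ for $d=3$. In particular, the pointwise errors in Assumption A2 of [1] cannot be replaced by errors averaged over the prior. For the exact EIG, exponent one holds [7, Theorem 4.4].

These conclusions are consistent with the experiments in [1]. For the priors and ranks used there, the leading term of Weyl's law estimates the mean discarded KL variance at about $0.005$ in two dimensions and $0.013$ in three. This suggests a bias below most of the reported network errors. However, training to convergence does not remove it, and in three dimensions each tenfold reduction asymptotically requires a thousandfold increase in rank.

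## 7. Conclusion

For the lognormal CDR model, an exactly trained DINO has an error of at least $cr^{1-2\alpha/d}$ in the MAP point and the design criteria, with probability bounded away from zero, for every linear encoder that resolves the Jacobian in the sense of Theorem 2. For the criteria, the KL basis attains this rate on regular data. The error arises because training averages the PtO map over the discarded modes, while those modes nearly vanish at the MAP point. Solving the PDE at projected samples removes the leading term and needs no additional solves per sample.

Our upper bounds are restricted to compact sets of regular data, and the signed result of Theorem 4 requires weak reaction and uncorrelated noise. We do not claim that projected training is preferable for quantities defined by integration over the posterior. The diffusion example of [1] remains open, because the noncompact part of its second derivative need not have a fixed sign.
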